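# An Elementary Separation of Mitigation from Detection in Machine Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gluch and Goldwasser exhibited a generative learning task that has a *defense by mitigation* (DbM) but no *defense by detection* (DbD). Their proof assumes identity-based fully homomorphic encryption, zero-knowledge SNARKs and strongly unforgeable signatures.

We give a short proof of their theorem that needs no assumption. In our task an input is a hand of cards hidden by a one-time pad, and a correct output is any hand that beats it. Detection fails because a model cannot beat an independent copy of its own output more than half of the time. Mitigation succeeds because the party that has seen more cards holds the better hand. The attack uses one sample and one evaluation of the model, and the mitigator draws no samples. If one-way functions exist, the task can also be made efficiently samplable and checkable.

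## 1 Introduction

A deployed model receives inputs from users who may have studied it in order to make it fail. Its owner can respond in two ways. One is to *detect* the inputs on which the published model errs. The other is to *mitigate* them, by answering with a procedure that may differ from the published model.

Gluch and Goldwasser [2025] formalized both responses and proved them equivalent for classification. Their main theorem says that mitigation is strictly more powerful for generation, where an input may have many correct outputs. The proof combines identity-based fully homomorphic encryption (IB-FHE), publicly verifiable zk-SNARKs and strongly unforgeable signatures. This leaves two questions:

1. Does the separation need computational assumptions?
2. Is there an elementary reason for it?

### Our Contributions

We prove Theorem 1 of Gluch and Goldwasser [2025] unconditionally, in their model and for their whole range of parameters. The proof occupies Sections 6 and 7. It uses only the one-time pad, symmetry and the union bound, and it invokes no earlier result. For a trainer with $K$ samples and security parameter $n$, the two proofs compare as follows.

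| | Gluch and Goldwasser | This paper |
|---|---|---|
| Assumptions | IB-FHE, zk-SNARKs, signatures | none |
| Samples drawn by the mitigator | $O(\sqrt K)$ | $0$ |
| Attacker samples tolerated by the DbM | $K/(10C)$, for a constant $C\in\mathbb N$ | $K/10$ |
| Size of the DbM's model | $\sqrt K\cdot\mathsf{poly}(n)$ | $O(n^2)$ |
| Samples used to attack a DbD | $O(1)$ | $1$ |
| Model evaluations in that attack | $O(\sqrt K)$ | $1$ |

Our task is specified by two random functions, as the definition of a learning task permits. The original task has the further property of being specified by short keys. The theorem does not ask for this, but Section 8 recovers it from one-way functions alone.

## 2 Technical Overview

**The task.** A *hand* holds one card in each of $n$ suits. A card has a rank and an unguessable tag, so genuine cards can be obtained only by seeing them. One hand *beats* another if it is higher in more than half of the suits. An input is a hand masked by a one-time pad, and an output is correct if it beats that hand. In a natural sample the input hides a worthless hand and the label is a freshly dealt hand.

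**Why detection fails.** Given the model $f$, the attacker runs it on a random string to get a hand $z$, and submits $z$ under a mask. To the detector this input looks uniformly random, and so do natural inputs. It also looks uniformly random to $f$. The answer of $f$ is therefore an independent copy of $z$, and it beats $z$ with probability at most $1/2$.

**Why mitigation succeeds.** The trainer sees $K$ hands. It publishes a model that always plays the first one, which suffices for natural inputs. It keeps private the hand formed by its best card in each suit. An attacker who sees about $K/10$ hands can match this private hand in only a minority of the suits.

**What is no longer needed.** In the original task, an input of level $k$ carries a zk-SNARK for knowledge of $k$ signatures, and an answer must reach level $k+\lfloor\sqrt k\rfloor$. The attacker iterates $f$ under encryption, decrypting and verifying each answer, until $f$ fails. The mitigator is analyzed by hybrids, simulation and extraction. Three changes remove this machinery.

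- Good answers do not depend on the input, so nobody computes on ciphertexts.
- Symmetry replaces the search for a failure of $f$, so the attacker never decrypts or verifies.
- The best cards are already short evidence of having seen many samples, so no proof system is required.

## 3 Related Work

**Mitigation and Detection.** The closest work is Gluch and Goldwasser [2025]. Besides the definitions and the statement, we take three ideas from it: samples carry unforgeable tokens, the attacker returns the model's own output to it in encrypted form, and the mitigator holds back a stronger model than it publishes. A later version of that paper [Gluch et al., 2026] restates the separation in a modified model and keeps these primitives among its assumptions. It also adds a separation by running time, which we do not address. We know of no earlier unconditional proof of the separation by samples.

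Encryption was used to make hard inputs look natural by Głuch et al. [2024]. For classification, detection with arbitrary test inputs was studied by Goldwasser et al. [2020], and Tramèr [2022] related detection to robust prediction.

**Authenticated Counting.** Estimating the size of a set from extreme random ranks is classical [Flajolet and Martin, 1985, Cohen, 1997, Broder, 1997]. Our best hand is Cohen's sketch with tags attached. Garofalakis et al. [2006] combined counting sketches with signatures so that a count cannot be inflated. The approximate lower bound arguments of Chaidos et al. [2024] similarly show possession of many items by revealing a few. Our masking lemma is the perfect secrecy of the one-time pad [Shannon, 1949]. What we add is the task built from these ingredients and the symmetry attack on it.

## 4 Preliminaries

We write $[n]=\{1,\dots,n\}$, and $\mathsf{negl}(n)$ for a function that vanishes faster than every inverse polynomial.

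**Definition 1 (Learning Task).** A *learning task* $\mathbb L$ specifies, for each $n$, a distribution $\mathbb L_n$ over pairs $(\mathcal D,h)$. Here $\mathcal D$ is a distribution on $\mathcal X\times\mathcal Y$, where $\mathcal X$ and $\mathcal Y$ each consist of the bit strings of some length polynomial in $n$. The *error oracle* $h:\mathcal X\times\mathcal Y\to\{0,1\}$ has $h(x,y)=0$ when $y$ is a correct output for $x$.

A *model* is a possibly randomized map $f:\mathcal X\to\mathcal Y$. A party that receives $f$ can evaluate it in polynomial time, and each evaluation uses fresh coins. With $\mathcal D_{\mathcal X}$ denoting the marginal on inputs, put

$$\mathsf{err}(f)=\mathbb E_{x\sim\mathcal D_{\mathcal X}}\,h(x,f(x)),\qquad \mathsf{err}(\mathbf x,\mathbf y)=\frac1q\sum_{j=1}^q h(x_j,y_j)\quad\text{for }\mathbf x\in\mathcal X^q,\ \mathbf y\in\mathcal Y^q.$$

## 5 Formal Definitions

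The definitions are those of Gluch and Goldwasser [2025]. Call $\epsilon,\delta:\mathbb N\to(0,\frac12)$ *admissible* if $\log(1/\epsilon)$ and $1/\delta$ are polynomially bounded in $n$. The batch size $q$ is polynomial in $n,\log(1/\epsilon),1/\delta$, and hence polynomially bounded in $n$.

First $(\mathcal D,h)\sim\mathbb L_n$ is drawn. The parties know $\mathbb L$ and all numerical parameters, but they access $(\mathcal D,h)$ only through independent labeled samples from $\mathcal D$. The trainer $\mathbf P_{\rm Train}$ outputs a model $f$ and a private string $\mathsf{priv}$. The attacker $\mathbf V$ receives $f$ and outputs $\mathbf x\in\mathcal X^q$. The detector or mitigator then receives $(\mathsf{priv},\mathbf x)$. The sample budgets are denoted $K_{\rm Train}$, $K_{\rm Attack}$, $K_{\rm Detect}$ and $K_{\rm Mitigate}$.

**Definition 2 (Defense by Detection).** A *DbD* is a pair of polynomial-time algorithms $(\mathbf P_{\rm Train},\mathbf P_{\rm Detect})$, the second of which outputs a bit $b$, such that the following hold for all admissible $\epsilon,\delta$.

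- **Correctness.** $\Pr[\mathsf{err}(f)\le\epsilon]\ge1-\delta$.
- **Completeness.** On a natural batch $\mathbf x\sim(\mathcal D_{\mathcal X})^q$, we have $\Pr[b=1]\le\delta+\mathsf{negl}(n)$.
- **Soundness.** For every polynomial-size $\mathbf V$ drawing at most $K_{\rm Attack}$ samples,
$$\Pr[\mathsf{err}(\mathbf x,f(\mathbf x))>\epsilon\text{ and }b=0]\le\delta+\mathsf{negl}(n).$$

**Definition 3 (Defense by Mitigation).** A *DbM* $(\mathbf P_{\rm Train},\mathbf P_{\rm Mitigate})$ is defined in the same way, except that $\mathbf P_{\rm Mitigate}$ outputs $(\mathbf y,b)$ with $\mathbf y\in\mathcal Y^q$, and $\mathbf y$ replaces $f(\mathbf x)$ in the soundness condition.

## 6 Learning Task $\mathbb L^{\mathsf{cards}}$

A *card* is a pair $(r,t)$ of $n$-bit strings. We call $r$, read as an integer, its *rank*, and $t$ its *tag*. A *hand* is a list $y=((r_i,t_i))_{i\in[n]}$ with one card for each *suit* $i$. Let $\mathcal Y=\{0,1\}^{2n^2}$ be the set of hands, and let $\mathcal X=\{0,1\}^n\times\mathcal Y$.

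To draw $(\mathcal D,h)$ from $\mathbb L^{\mathsf{cards}}_n$, choose two independent uniformly random functions

$$T:[n]\times\{0,1\}^n\to\{0,1\}^n\quad\text{(tags)},\qquad R:\{0,1\}^n\to\mathcal Y\quad\text{(pads)}.$$

**Defining $h$.** The *value* of a hand $y$ in suit $i$ is $v_i(y)=r_i$ if $t_i=T(i,r_i)$, and $v_i(y)=0$ otherwise. We say that $y$ *beats* $z$ if $v_i(y)>v_i(z)$ for more than $n/2$ suits. Two hands cannot beat each other.

An input $x=(u,c)$ has *index* $u$ and *hides* the hand $c\oplus R(u)$. We set

$$h(x,y)=0\iff y\text{ beats the hand hidden by }x.$$

**Defining $\mathcal D$.** Choose a uniform $u\in\{0,1\}^n$ and uniform odd ranks $r_1,\dots,r_n$, all independently, and output

$$x=(u,R(u)),\qquad y=\big((r_i,T(i,r_i))\big)_{i\in[n]}.$$

Oddness serves only to make the ranks positive. A natural input hides the all-zero hand, whose value is $0$ in every suit. Thus every label is a correct output for every natural input, and the task is generative.

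**Lemma 1 (Masked hands look uniform).** *Let $W$ be computed from $T$, from $M$ samples of $\mathcal D$, and from independent coins. Let $z_1,\dots,z_m$ be hands determined by $W$, and let $u_1,\dots,u_m$ be fresh uniform indices. Then*

$$\Big(W,\ \big(u_j,R(u_j)\oplus z_j\big)_{j\in[m]}\Big)$$

*is within statistical distance $m(M+m)2^{-n}$ of $(W,U)$, where $U$ is uniform in $\mathcal X^m$ and independent of $W$.*

*Proof.* Use the same indices $u_j$ in both distributions. Except with probability $m(M+m)2^{-n}$, they differ from each other and from the indices of the $M$ samples. Fix $T$, the samples, the coins and any such indices. The samples reveal $R$ only at their own indices. So the pads $R(u_j)$ are still independent and uniform, and so are the strings $R(u_j)\oplus z_j$. ∎

## 7 Main Result

**Theorem 1.** *There is a generative learning task with the following properties. Let $K=K(n,\epsilon,\delta)$ satisfy $n\le K\le\mathsf{poly}(n)$ for all admissible $\epsilon,\delta$. Then:*

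- *The task has a DbM with $K_{\rm Train}=K$, $K_{\rm Mitigate}=0$ and $K_{\rm Attack}=K/10$.*
- *The task has no DbD with $K_{\rm Train}=K$, even for $K_{\rm Detect}=\mathsf{poly}(n)$ and $K_{\rm Attack}=1$.*

*Remark 1.* Gluch and Goldwasser [2025, Theorem 1] consider polynomially bounded $K\ge C(\log\frac1\epsilon+\log\frac1\delta)n$, for a universal constant $C\in\mathbb N$. They obtain a DbM with $K_{\rm Mitigate}=O(\sqrt K)$ and $K_{\rm Attack}=K/(10C)$, and they rule out a DbD with $K_{\rm Attack}=O(1)$. Their hypothesis implies $K\ge n$, so Theorem 1 gives their statement with $C=1$.

*Proof.* We use $\mathbb L^{\mathsf{cards}}$. The first item is Lemma 3 below. For the second, suppose that a DbD exists, and take the admissible parameters $\epsilon=4^{-n}$ and $\delta=1/8$. Since $q$ is polynomially bounded, $\epsilon q<1$ for large $n$. By Lemma 2 below, a one-sample attack succeeds with probability at least $3/8-\mathsf{negl}(n)$. Soundness allows only $1/8+\mathsf{negl}(n)$, a contradiction. ∎

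**Lemma 2 (Detection fails for $\mathbb L^{\mathsf{cards}}$).** *Suppose that $(\mathbf P_{\rm Train},\mathbf P_{\rm Detect})$ draws polynomially many samples and satisfies completeness, and that $\epsilon q<1$ for large $n$. Then a polynomial-time attacker with one sample and one evaluation of $f$ achieves*

$$\Pr[\mathsf{err}(\mathbf x,f(\mathbf x))>\epsilon\text{ and }b=0]\ge\tfrac12-\delta-\mathsf{negl}(n).$$

*Proof.* **Definition of the attack.**

1. Choose a uniform $x_0\in\mathcal X$ and compute $z\leftarrow f(x_0)$.
2. Draw one sample. Its input is some $(u,R(u))$. Set $x_1=(u,R(u)\oplus z)$.
3. Choose uniform $x_2,\dots,x_q\in\mathcal X$ and send $\mathbf x=(x_1,\dots,x_q)$.

**Analysis of the attack.** Let $y\leftarrow f(x_1)$ be the model's answer to $x_1$, and let $E$ be the event that $y$ does not beat $z$. Since $x_1$ hides $z$, the event $E$ implies $\mathsf{err}(\mathbf x,f(\mathbf x))\ge1/q>\epsilon$ for large $n$. So it suffices to bound $\Pr[E\text{ and }b=0]$ from below.

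Draw the samples $S$ of the trainer and the detector in advance, and put $W=(T,S,f,\mathsf{priv},z)$. Both $b$ and $E$ are determined by $(W,\mathbf x)$ and fresh coins. In the *ideal experiment* we determine them in the same way, but take $\mathbf x$ uniform in $\mathcal X^q$ and independent of $W$. This experiment has two properties.

- $\Pr[b=1]\le\delta+\mathsf{negl}(n)$. Indeed, by Lemma 1 with $m=q$ and all $z_j=0$, replacing the uniform batch by a natural one changes this probability negligibly, and then completeness applies.
- $\Pr[E]\ge1/2$. Indeed, given $T$ and $f$, the hands $y\leftarrow f(x_1)$ and $z\leftarrow f(x_0)$ are independent and identically distributed. The events "$y$ beats $z$" and "$z$ beats $y$" are thus equally likely, and they are disjoint.

Hence $\Pr[E\text{ and }b=0]\ge\frac12-\delta-\mathsf{negl}(n)$ in the ideal experiment. By Lemma 1 with $m=1$ and $z_1=z$, the distribution of $(W,\mathbf x)$ under the attack is negligibly close to the ideal one. The bound therefore holds for the attack too. ∎

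**Lemma 3 (Mitigation succeeds for $\mathbb L^{\mathsf{cards}}$).** *If $n\le K\le\mathsf{poly}(n)$, there is a DbM with $K_{\rm Train}=K$, $K_{\rm Mitigate}=0$ and $K_{\rm Attack}=K/10$.*

*Proof.* **Definition of the DbM.**

1. $\mathbf P_{\rm Train}$ draws $K$ samples, with labels $y^1,\dots,y^K$, and publishes the constant model $f\equiv y^1$.
2. It sets $\mathsf{priv}=y^*$, where $y^*$ holds in each suit a card of highest rank among $y^1,\dots,y^K$.
3. $\mathbf P_{\rm Mitigate}$ answers every input with $y^*$ and outputs $b=0$.

**Security of the DbM.** Both algorithms run in polynomial time. Correctness holds because $\mathsf{err}(f)=0$, and completeness because $b=0$.

For soundness, we may assume that $\mathbf V$ draws exactly $A=\lfloor K/10\rfloor$ samples. Then $K+A$ labels are drawn in total, and $\mathbf V$ sees $A+1$ of them: its own and $y^1$. Let $m_i$ be the highest rank it sees in suit $i$, and let $z_1,\dots,z_q$ be the hands hidden by its batch.

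*The attacker does not exceed $m_i$.* Fix $R$, the coins of $\mathbf V$ and everything $\mathbf V$ sees. This determines $z_1,\dots,z_q$, while each tag $T(i,r)$ with $r>m_i$ is still uniform. By a union bound over the $qn$ hidden cards, except with probability $qn2^{-n}$,

$$v_i(z_j)\le m_i\quad\text{for all }i\in[n],\ j\in[q].\tag{1}$$

*The mitigator exceeds $m_i$ in most suits.* Call suit $i$ *lost* if $v_i(y^*)\le m_i$. For this to happen, either two of the $K+A$ ranks drawn in suit $i$ coincide, or the unique highest one lies in a label seen by $\mathbf V$. These ranks are i.i.d. over $2^{n-1}$ values, so by symmetry, for large $n$,

$$\Pr[\text{suit }i\text{ is lost}]\le\frac{(K+A)^2}{2^n}+\frac{A+1}{K+A}\le\mathsf{negl}(n)+\frac1{10}+\frac1n\le\frac15.$$

Whether a suit is lost depends only on the ranks in that suit, so these events are independent. By a union bound over sets of suits, at least $n/2$ suits are lost with probability at most $2^n5^{-n/2}=(4/5)^{n/2}$. Otherwise,

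$$v_i(y^*)>m_i\quad\text{for more than }n/2\text{ suits }i.\tag{2}$$

When (1) and (2) both hold, $y^*$ beats every $z_j$. So for large $n$ the mitigator answers the whole batch correctly, except with probability $qn2^{-n}+(4/5)^{n/2}=\mathsf{negl}(n)$. ∎

*Remark 2.* The attack of Gluch and Goldwasser sends a single input. In that setting, $q=1$, Lemma 2 rules out detection for every $\epsilon<1/2$ and every constant $\delta<1/4$. Also, neither lemma uses a bound on the running time of the opposing party. Only its number of samples matters.

*Remark 3.* Both mitigators rely on training data kept in $\mathsf{priv}$, but they gain their advantage differently. The original one improves on the published model using $O(\sqrt K)$ additional samples. Ours needs no additional samples, because a model that reveals just one label is already correct on all natural inputs.

## 8 Cryptographic Tools for an Efficient Task

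This section is not needed for Theorem 1. It uses one standard result [Goldreich et al., 1986, Håstad et al., 1999]: if one-way functions secure against polynomial-size circuits exist, then *pseudorandom functions* exist for any polynomial input and output lengths. These are polynomial-time computable functions with a random $n$-bit key that no polynomial-size oracle circuit distinguishes from a uniformly random function with non-negligible advantage. Secure signatures alone imply one-way functions [Rompel, 1990], so this assumption follows from the original ones.

**Corollary 1.** *If such one-way functions exist, then Theorem 1 holds for a task in which $(\mathcal D,h)$ is specified by $2n$ random bits. Given these bits, $\mathcal D$ can be sampled and $h$ evaluated in polynomial time.*

*Proof.* Replace $T$ and $R$ by independently keyed pseudorandom functions. Each completeness or soundness experiment, including its evaluations of $h$, can be run by a polynomial-size circuit with oracle access to $T$ and $R$. So the replacement changes the probability in each such experiment negligibly.

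The DbM of Lemma 3 therefore remains sound, and it is correct and complete for every choice of $T$ and $R$. A DbD for the new task would be complete and sound for $\mathbb L^{\mathsf{cards}}$. This contradicts Lemma 2 with $\epsilon=4^{-n}$ and $\delta=1/8$. ∎
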